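# A Short Proof of Sufficient Descent for a Safeguarded Mode Insertion Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mode insertion methods improve the control of a switched system by adding one mode at a time to its schedule. Gonzalez et al. proposed such a method for problems with state constraints and several objectives, and stated that it has the sufficient descent property. We show by two linear examples that this theorem is false as stated. We then prove all of its conclusions for the same method with one safeguard added. The safeguard tests finitely many further insertions, and acts only when the original insertion gains less than a tolerance chosen by the user. The proof requires Lipschitz data and an inner descent solver that preserves feasibility. It uses Gronwall's inequality and no sensitivity analysis.**

## I. INTRODUCTION

To control a switched system one must choose a sequence of modes, their durations, and a continuous input. The first choice is combinatorial, so many algorithms treat it separately. Xu and Antsaklis optimize the continuous variables for a given sequence [11]. Axelsson et al. also update the sequence, by inserting a single mode [2]. Gonzalez et al. extend this approach to inputs and state constraints [4], [5], and then to infeasible starting points, several objectives, and a price on switching [6]. The main theorem of [6], its Theorem 1, asserts *sufficient descent*: near any nonstationary point, an iteration lowers the cost, or the infeasibility, by a uniform amount.

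Later work proves descent theorems for other algorithms. Wardi and Egerstedt change the mode on many intervals at once [10]. Vasudevan et al. relax the discrete input and then project it [9]. Caldwell and Murphey project a step along the insertion gradient [3]. These analyses rest on local expansions of the cost.

Our aim was a simpler proof of Theorem 1 of [6]. No proof of that exact statement is possible, because both of its descent assertions are false (Proposition 4). We therefore prove a corrected theorem. It has the same optimization space, optimality function, and conclusions, but one step of the algorithm carries a safeguard. For any prescribed $\kappa>0$, the corrected step equals the original one whenever the original insertion gains at least $\kappa$. We assume Lipschitz data, drop the differentiability assumptions of [6], and make explicit its tacit assumption that the inner solver preserves feasibility.

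The argument is as follows. At a nonstationary point, some insertion of positive length is a strict improvement. By continuity, one member of a fixed dense list of insertions improves all nearby points, and the safeguard cannot settle for a very small gain without trying that member. We need no variational equation, adjoint equation, or formula for the derivative of a maximum. We also use none of the results that [6] imports from [4], [5], and [8].

The idea of freezing one insertion and appealing to continuity comes from [6], and the descent framework is Polak's [8]. Decrease thresholds are standard in direct search [7]. The closest precedent we know for the safeguard is due to Audet et al. [1], who repair a direct search theorem by adding an asymptotically dense set of trial points.

Section II states the problem, Section III gives the algorithm, and Section IV proves the theorem. Section V bounds the cost of the safeguard, Section VI contains the counterexamples, and Section VII concludes.

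## II. PROBLEM FORMULATION

Let $\mathcal Q=\{1,\dots,Q\}$ index vector fields $f_q:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, and put $f_0=0$. Let $U\subset\mathbb R^m$ be compact with $0\in U$. A point $\xi=(\sigma,s,u,w)$ of the **optimization space** $\mathcal X$ consists of:

- a finite sequence $\sigma$ in $\mathcal Q$, of length $\#\sigma$;
- durations $s(1),\dots,s(\#\sigma)\ge0$, extended by zeros;
- an input $u\in L^2([0,\infty),\mathbb R^m)$ with values in $U$;
- indices $w(1),\dots,w(W)\in\{1,\dots,\#\sigma\}$.

The **jump times** are $\mu_0=0$ and $\mu_k=s(1)+\dots+s(k)$. The final time is $T=\mu_{\#\sigma}$, and the **objective times** are $\tau_i=\mu_{w(i)}$. The **signal** of $\xi$ is
$$z(t)=\begin{cases}(\sigma(k),u(t)),&\mu_{k-1}\le t<\mu_k,\\ (0,0),&t\ge T.\end{cases}$$
The trajectory starts at a given $x_0$ and satisfies $\dot x=f_q(x,v)$ when $z(t)=(q,v)$. Primes mark the corresponding objects of a second point $\xi'$.

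The standard cost and the constraint function are
$$J(\xi)=\int_0^T L(x(t),u(t))\,dt+\sum_{i=1}^W\phi_i(x(\tau_i)),\qquad \psi(\xi)=\max_{1\le j\le N_c}\ \max_{0\le t\le T}h_j(x(t)).$$
The problem is to minimize $\widetilde J=J+C\cdot\#\sigma$, where $C\ge0$, over the feasible set $\mathcal F=\{\psi\le0\}$.

The metric of [6] is
$$d(\xi,\xi')=\mathbb 1\{\sigma\ne\sigma'\}+\|s-s'\|_{l^1}+\|u-u'\|_2+\mathbb 1\{w\ne w'\}.$$
It is easier to work with the pseudometric
$$d_1(\xi,\xi')=\int_0^\infty|z-z'|\,dt+\sum_{i=1}^W|\tau_i-\tau_i'|,$$
where $|(q,v)|=|q|+|v|$. Between $T$ and $T'$ exactly one signal has mode $0$, so $|T-T'|\le d_1$.

Let $R$ be the diameter of $\{0,\dots,Q\}\times U$. If $d<1$, then $\sigma=\sigma'$, $w=w'$, and each jump time moves by at most $d$. Outside a set of measure at most $\#\sigma\cdot d$, the two schedules are then in the same entry or have both ended. By the Cauchy–Schwarz inequality,
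$$d_1\le\big(R\,\#\sigma+\sqrt T+W\big)\,d.\tag{1}$$
Thus every $d_1$-ball about $\xi$ is a $d$-neighborhood of $\xi$.

**Assumption 1:** *The functions $L$ and $f_q$ are Lipschitz.*

**Assumption 2:** *The functions $\phi_i$ and $h_j$ are Lipschitz.*

## III. OPTIMIZATION ALGORITHM

The algorithm alternates between an inner solver $\hat a:\mathcal X\to\mathcal X$, which changes only $s$ and $u$, and a mode insertion.

**Assumption 3:** *If $\xi\in\mathcal F$, then $\hat a(\xi)\in\mathcal F$ and $J(\hat a(\xi))\le J(\xi)$. Otherwise $\psi(\hat a(\xi))\le\psi(\xi)$.*

In [6], $\hat a$ is called a Phase I/Phase II method, but the condition $\hat a(\mathcal F)\subset\mathcal F$ is not spelled out. The first line of the proof of Theorem 1 there relies on it.

### A. The Original Step

An **insertion** is a tuple $c=(q,v,l,r)$ with $q\in\mathcal Q$, $v\in U$, and $0\le l<r\le1$. The point $c[\xi]$ is obtained by overwriting the **window** $[lT,rT)$ with one new entry, of mode $q$ and input $v$. Entries that are wholly covered remain, with duration zero, so $\#\sigma$ increases. The final time is unchanged, and the objective times become
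$$\tau_i\ \text{ if }\tau_i<lT,\qquad \max\{\tau_i,rT\}\ \text{ otherwise.}\tag{2}$$
If $T=0$ there is nothing to overwrite, and we put $c[\xi]=\xi$.

The variation of [6, Section IV-B] is a special case. Let $T>0$ and $\eta=(q,t,v)\in\mathcal Q\times[0,T]\times U$. Let $\bar\lambda$ be half the distance from $t$ to the nearest jump time different from $t$. For $0<\lambda\le\bar\lambda$, the point $\rho(\lambda;\xi,\eta)$ results from inserting $(q,v)$ on a window of length $\lambda$. The window is $[0,\lambda)$ if $t=0$, is $[T-\lambda,T)$ if $t=T$, and is centered at $t$ otherwise. Larger values of $\lambda$ are truncated to $\bar\lambda$. Each of these insertions satisfies
$$l=0,\quad\text{or}\quad lT\text{ is not a jump time of }\xi.\tag{3}$$

Write $\rho(\lambda)=\rho(\lambda;\xi,\eta)$, and for $F=J$ or $F=\psi$ put
$$DF=\limsup_{\lambda\downarrow0}\frac{F(\rho(\lambda))-F(\xi)}{\lambda}.$$
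This is the directional derivative of [6] whenever that exists. The upper limit lets us treat every measurable input. It is finite by Proposition 1 below, since $d_1(\rho(\lambda),\xi)\le(R+W)\lambda$. Given $\gamma_1,\gamma_2>0$, set
$$\zeta(\xi,\eta)=\begin{cases}\max\{DJ,\ D\psi+\gamma_1\psi(\xi)\},&\xi\in\mathcal F,\\ \max\{DJ-\gamma_2\psi(\xi),\ D\psi\},&\xi\notin\mathcal F.\end{cases}$$
The **optimality function** is $\theta(\xi)=\min\{0,\inf_\eta\zeta(\xi,\eta)\}$, with $\theta(\xi)=0$ if $T=0$.

Fix $\alpha,\beta\in(0,1)$. When $\theta(\xi)<0$, the method of [6] picks *any* $\eta$ with $\zeta=\zeta(\xi,\eta)<0$. It then takes the largest $\lambda\in\{\beta^k:k\in\mathbb N\}$ that passes the Armijo test
$$\begin{aligned}&J(\rho(\lambda))-J(\xi)\le\alpha\lambda\zeta\ \text{ and }\ \psi(\rho(\lambda))\le0&&\text{if }\xi\in\mathcal F,\\ &\psi(\rho(\lambda))-\psi(\xi)\le\alpha\lambda\zeta&&\text{if }\xi\notin\mathcal F.\end{aligned}\tag{4}$$
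We write $\xi^0=\rho(\lambda)$ for the result. The **original step** is $a(\xi)=\hat a(\xi^0)$.

### B. The Safeguard

Define the **gain** of a move from $\xi$ to $\tilde\xi$ by
$$g(\xi,\tilde\xi)=\begin{cases}J(\xi)-J(\tilde\xi),&\xi\in\mathcal F,\ \tilde\xi\in\mathcal F,\\ -\infty,&\xi\in\mathcal F,\ \tilde\xi\notin\mathcal F,\\ \psi(\xi)-\psi(\tilde\xi),&\xi\notin\mathcal F.\end{cases}$$
Fix a tolerance $\kappa>0$ and a countable dense subset of $U$. List as $c_1,c_2,\dots$ the insertions with $v$ in this subset and $l,r$ rational, and put $\xi^k=c_k[\xi]$ for $k\ge1$.

**Safeguard:** *Find the least $K\ge0$ such that*
$$\max_{0\le k\le K}g(\xi,\xi^k)\ge\kappa\beta^K,\tag{5}$$
*and let $\xi^+$ be a point $\xi^k$ that attains this maximum.*

The **safeguarded step** is $a_\kappa(\xi)=\hat a(\xi^+)$. The choice of $\eta$ remains arbitrary. If $g(\xi,\xi^0)\ge\kappa$, then $K=0$ and $a_\kappa(\xi)=a(\xi)$.

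The algorithm takes no step from a zero of $\theta$. To define $a_\kappa$ on all of $\mathcal X$, we put $\xi^0=\xi$ at such points, and $\xi^+=\xi$ if no $K$ satisfies (5).

**Algorithm 1**

- **Step 0.** Given $\xi_0\in\mathcal X$, compute $\xi_1=\hat a(\xi_0)$.
- **Step 1.** Start with $j=1$.
- **Step 2.** Return $\xi_j$ if $\theta(\xi_j)=0$.
- **Step 3.** Compute $\xi_{j+1}=a_\kappa(\xi_j)$.
- **Step 4.** Return $\xi_j$ if it is feasible and $\widetilde J(\xi_{j+1})>\widetilde J(\xi_j)$.
- **Step 5.** Increase $j$ by one and repeat from Step 2.

Using $a$ in Step 3 gives the algorithm of [6].

## IV. ALGORITHM ANALYSIS

Assumptions 1–3 hold throughout this section.

**Definition 1 (Sufficient Descent):** *A map $A$ has sufficient descent at $\xi$ for a function $F$ on a set $S$ if there are $\delta>0$ and a neighborhood $N$ of $\xi$ such that $F(A(\xi'))\le F(\xi')-\delta$ for all $\xi'\in N\cap S$.*

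### A. Continuity of the Cost and Constraints

**Proposition 1:** *For each $\xi$ there is a constant $M_\xi$ such that, whenever $d_1(\xi,\xi')\le1$,*
$$|J(\xi')-J(\xi)|+|\psi(\xi')-\psi(\xi)|\le M_\xi\,d_1(\xi,\xi').$$

*Proof.* Append the accumulated running cost to the state. The enlarged state $y$ solves $\dot y=G(y,z)$, where $G=(f_q,L)$ in modes $q\ge1$ and $G=0$ in mode $0$. Let $\Lambda$ be a Lipschitz constant of $G$ in $y$.

The path $y$ is bounded and Lipschitz in time. Since $G$ is Lipschitz in the input, $U$ is compact, and distinct modes differ by at least $1$, the maps $G(y(t),\cdot)$ have a common Lipschitz constant $M$ on $\{0,\dots,Q\}\times U$. Hence
$$|y'(t)-y(t)|\le M d_1+\Lambda\int_0^t|y'-y|.$$
Both paths are constant after time $T+1$, so Gronwall's inequality gives
$$\sup_{t\ge0}|y'(t)-y(t)|\le Me^{\Lambda(T+1)}d_1.$$
This bounds the change in the running cost. By Assumption 2, it also bounds the change in $\psi=\max_j\sup_{t\ge0}h_j(x(t))$ up to a constant factor. For the objectives, use Assumption 2 and
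$$|x'(\tau_i')-x(\tau_i)|\le\sup|y'-y|+\operatorname{Lip}(y)\,|\tau_i'-\tau_i|.\qquad\square$$

**Proposition 2:** *Let $T>0$ and let $c=(q,v,l,r)$ satisfy (3). Suppose that $d_1(\xi',\xi)\to0$ and $c'=(q,v',l',r')\to c$, with $l'=0$ if $l=0$. Then $d_1(c'[\xi'],c[\xi])\to0$.*

*Proof.* Split time according to whether it lies in neither window, both, or exactly one. The $L^1$ distance between the new signals is then at most
$$d_1(\xi,\xi')+T|v-v'|+R\big(|lT-l'T'|+|rT-r'T'|\big),$$
which tends to zero. By (3), either $l=l'=0$ or $\tau_i\ne lT$ for every $i$. So $\tau_i$ and $\tau_i'$ eventually fall under the same case of (2), and each case is continuous. $\square$

### B. Optimality Function

The next fact is the usual Armijo argument, as in [6, Proposition 7]. It is the only place where the formula for $\zeta$ enters the analysis.

**Proposition 3:** *If $\zeta(\xi,\eta)<0$, then (4) holds for all small $\lambda>0$. If also $\xi\in\mathcal F$, then $\psi(\rho(\lambda))<0$ for all small $\lambda>0$.*

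*Proof.* If $\xi\notin\mathcal F$, use $D\psi\le\zeta<\alpha\zeta$. If $\xi\in\mathcal F$, then $DJ\le\zeta<\alpha\zeta$ gives the inequality for $J$. Moreover $D\psi<-\gamma_1\psi(\xi)$, so $\psi(\rho(\lambda))<(1-\gamma_1\lambda)\psi(\xi)\le0$ for small $\lambda$. $\square$

We can now prove the statement of [6, Theorem 1] with $a_\kappa$ in place of $a$.

**Theorem 1:** *Under Assumptions 1–3, for every $\kappa>0$ and every rule for choosing $\eta$, the safeguarded step satisfies $a_\kappa(\mathcal F)\subset\mathcal F$. At each $\xi$ with $\theta(\xi)<0$:*

1. *$a_\kappa$ has sufficient descent for $J$ on $\mathcal F$;*
2. *if $\psi(\xi)>0$, then $a_\kappa$ has sufficient descent for $\psi$ on $\mathcal X$.*

*Both assertions hold for $d_1$, and hence for $d$.*

*Proof.* The gain $g(\xi,\xi^+)$ is never negative. So if $\xi$ is feasible, then so are $\xi^+$ and $\hat a(\xi^+)$.

Let $\theta(\xi)<0$. By Proposition 3 there are an insertion $c$ satisfying (3) and a number $b>0$ such that
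$$J(c[\xi])<J(\xi)-b\quad\text{and}\quad\psi(c[\xi])<-b\tag{6}$$
if $\xi$ is feasible, or
$$\psi(c[\xi])<\psi(\xi)-b\quad\text{and}\quad\psi(\xi)>b\tag{7}$$
if it is not. The list contains insertions arbitrarily close to $c$, with the same mode, and with left end $0$ if $l=0$. The inequalities are strict, so Propositions 1 and 2 give one index $k$ and a $d_1$-ball $N$ about $\xi$ such that the same pair of inequalities holds with $(c_k,\xi')$ in place of $(c,\xi)$, for all $\xi'\in N$.

It follows that $g(\xi',c_k[\xi'])>b$ on $N$. In case (6), use both inequalities if $\xi'$ is feasible, and only the second if it is not. In case (7), $\xi'$ is infeasible and the first inequality applies.

Choose $p\ge k$ with $\delta:=\kappa\beta^p\le b$. At every $\xi'\in N$, condition (5) holds for $K=p$. The safeguard therefore stops at some $K\le p$, and
$$g(\xi',\xi'^+)\ge\delta\qquad\text{for all }\xi'\in N.\tag{8}$$

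Now apply Assumption 3. For $\xi'\in N\cap\mathcal F$,
$$J(a_\kappa(\xi'))\le J(\xi'^+)\le J(\xi')-\delta.$$
If $\psi(\xi)>0$, then every $\xi'\in N$ has $\psi(\xi')>b\ge\delta$, so
$$\psi(a_\kappa(\xi'))\le\max\{\psi(\xi'^+),0\}\le\psi(\xi')-\delta.$$
Finally, $N$ is a $d$-neighborhood by (1). $\square$

A finite run ends either at a zero of $\theta$ or, in Step 4, at a feasible point where the proposed step raises $\widetilde J$. For infinite runs we have the following.

**Corollary 1:** *Under Assumptions 1–3, every $d_1$-accumulation point $\xi\in\mathcal X$ of an infinite run of the safeguarded algorithm satisfies $\theta(\xi)=0$.*

*Proof.* If some iterate is feasible, so are all later ones, and we put $F=J$. Otherwise every $\xi_j^+$ is infeasible too, by Assumption 3, and we put $F=\psi$. In both cases, for large $j$,
$$0\le g(\xi_j,\xi_j^+)\le F(\xi_j)-F(\xi_{j+1}).$$
The values $F(\xi_j)$ are eventually monotone, and a subsequence tends to $F(\xi)$ by Proposition 1. They therefore converge, and the gains tend to zero. If $\theta(\xi)<0$, this contradicts (8). $\square$

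**Remark 1:** The convergence claim of [6] for infinite runs is this corollary for $a$ and $d$. That claim is true, but vacuously. Each step increases $\#\sigma$, so distinct iterates are at $d$-distance at least $1$ and cannot accumulate. The pseudometric $d_1$ does not have this obstruction, although we do not claim that accumulation points always exist. Wardi and Egerstedt raise a related objection to accumulation point statements in schedule spaces [10].

## V. IMPLEMENTATION

Whenever Step 3 is executed, $\theta(\xi)<0$. By Proposition 3 the point $\xi^0$ exists, and by (4) its gain $g_0$ is positive. Condition (5) holds as soon as $\kappa\beta^K\le g_0$, so the safeguard tries at most
$$\max\left\{0,\left\lceil\frac{\log(\kappa/g_0)}{\log(1/\beta)}\right\rceil\right\}$$
further insertions. Each trial is one simulation of the system, and no additional optimization problem is solved. The guarantee is qualitative: $\delta$ depends on the order of the list, and we claim no rate.

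## VI. EXAMPLES

Two examples show that the theorem needs a correction. Their data are affine, so they also meet the differentiability assumptions of [6]. Neighborhoods in this section refer to $d$.

**Proposition 4:** *Let $\alpha,\beta\in(0,1)$ and $\gamma_1,\gamma_2>0$ be arbitrary, and replace $a_\kappa$ by $a$ in Theorem 1.*

*(a) With $\hat a$ the identity, which Assumption 3 permits, each of assertions 1 and 2 fails on some problem for every rule for choosing $\eta$.*

*(b) If $\eta$ is chosen to minimize $\zeta$, then assertion 1 fails on some problem for every $\hat a$.*

### A. A Nearby Jump Time

Take $U=\{0\}$, $x_0=0\in\mathbb R^2$, $L=0$, $W=1$, and the constant fields
$$f_1=(3,0),\qquad f_2=(0,3),\qquad f_3=(1,1).$$
For $0\le\varepsilon<1$, let $\xi_\varepsilon$ have $\sigma=(1,1,2)$, $s=(1-\varepsilon,\varepsilon,1)$, and $w=3$. Then $d(\xi_\varepsilon,\xi_0)=2\varepsilon$. All these points have the same trajectory, which ends at $x(2)=(3,3)$. Consider two problems:

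- (i) $\phi_1=x_1$ and $h_1=x_2-3$, so that $\psi(\xi_\varepsilon)=0$;
- (ii) $\phi_1=0$, $h_1=x_1$, and $h_2=x_2$, so that $\psi(\xi_\varepsilon)=3$.

Both coordinates are nondecreasing along every trajectory, so $\psi$ depends only on the final state. An insertion of mode $q$ at time $t$, of length $\lambda\le\bar\lambda$, moves that state by $\lambda\Delta$, where $\Delta$ is as follows.

| | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|
| $t<1$ | $(0,0)$ | $(-3,3)$ | $(-2,1)$ |
| $t=1$ | $(\frac32,-\frac32)$ | $(-\frac32,\frac32)$ | $(-\frac12,-\frac12)$ |
| $t>1$ | $(3,-3)$ | $(0,0)$ | $(1,-2)$ |

We have $\zeta=\max\{\Delta_1,\Delta_2\}$ in (i) and $\zeta=\max\{-3\gamma_2,\Delta_1,\Delta_2\}$ in (ii). In both problems, $\zeta<0$ exactly when $q=3$ and $t=1$. Thus $\theta(\xi_\varepsilon)<0$ for every $\varepsilon$, including $0$, and the choice of $\eta$ is forced.

For $\varepsilon>0$, this choice has $\bar\lambda=\varepsilon/2$. With $\hat a$ the identity, the step lowers $J$ in (i), and $\psi$ in (ii), by at most $\varepsilon/4$. Letting $\varepsilon\to0$ shows that sufficient descent fails at $\xi_0$. This proves (a). $\square$

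### B. A Short Input Pulse

Take $U=[0,2]$, $x_0=0\in\mathbb R^2$, $L=0$, $W=1$, and
$$f_1=(1,u),\qquad f_2=(1,1-x_1),\qquad\phi_1=x_2,\qquad h_1\equiv-2/\gamma_1.$$
Every point is feasible, and $x_1(t)=t$ up to the final time. For $0\le\varepsilon<1$, let $\xi_\varepsilon$ have $\sigma=(1)$, $s=(2)$, $w=1$, and $u=2\cdot\mathbb 1_{[0,\varepsilon)}$. Then $d(\xi_\varepsilon,\xi_0)=2\sqrt\varepsilon$ and $J(\xi_\varepsilon)=2\varepsilon$.

Let $\bar u(t)$ be the limiting average of $u$ over the windows at $t$. It equals $2$ for $t<\varepsilon$, equals $1$ for $t=\varepsilon>0$, and is $0$ otherwise. Direct integration gives
$$DJ=\begin{cases}v-\bar u(t),&q=1,\\ 1-t-\bar u(t),&q=2.\end{cases}$$
Since $DJ\ge-2=D\psi+\gamma_1\psi$, we have $\zeta=DJ$. In particular $\theta(\xi_0)=-1$.

For $\varepsilon>0$, the minimum of $\zeta$ is $-2$, attained only at $q=1$, $v=0$, $t<\varepsilon$. The new sequence therefore contains only mode $1$. Whatever durations and input $\hat a$ then selects, $x_2$ stays nonnegative, so
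$$J(a(\xi_\varepsilon))-J(\xi_\varepsilon)\ge-2\varepsilon.$$
Sufficient descent again fails at $\xi_0$. This proves (b). $\square$

The examples locate two gaps in [6]. Its Proposition 3 asserts that $\rho$ is continuous, but in the first example $\bar\lambda$ collapses under a small change of $\xi$. Its inequality (31) compares $a(\xi')$ with the insertion selected at $\xi$. However, $a$ selects a new insertion at $\xi'$, and in the second example that insertion is far worse. The safeguard closes both gaps: its windows may cross jump times, and it uses the same list at every point.

## VII. CONCLUSION

The sufficient descent theorem of [6] fails for the step defined there. For Lipschitz data and an inner descent solver that preserves feasibility, all of its conclusions hold once insertions of small gain are checked against finitely many members of a fixed dense list. The proof reduces to one Gronwall estimate and the persistence of strict inequalities.
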